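# The Critical Number of Shared Negatives in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive representation learning (CRL) can contrast $n$ anchors with one shared pool of $m$ negatives. The known generalization bound, $O(1/\sqrt m+1/\sqrt n)$, asks for $m\asymp n$. It leaves open (i) whether this cost is intrinsic to sharing, (ii) whether another loss or a better pool can reduce it, and (iii) the critical pool size at which performance saturates.

We answer these questions by determining the minimax retrieval regret, up to absolute constants, over all training rules that use the pooled scores. For a class of log-cardinality $D$, a pool used in one direction gives regret $\sqrt{D/m}$. A pool used in both directions, as in CLIP, gives
$$\sqrt{D/n}+\sqrt D/m+(D/m)^2 .$$
The critical size is therefore $\max\{\sqrt n,\,n^{1/4}D^{3/4}\}$. We also obtain the sharp dependence on the error of the best model. These bounds involve neither the temperature nor the size of the scores. The standard symmetric loss provably misses the optimal rate, and we construct an objective that attains it from the same scores.

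## 1 Introduction

CRL learns a scoring function $s:\mathcal X\times\mathcal Y\to\mathbb R$ from matched pairs $(x,y)\sim p$, which we call images and texts. Write $\Delta_s(x,y,y')=s(x,y')-s(x,y)$. The population contrastive risk is
$$\mathcal L(s)=\mathbb E_{(x,y)\sim p}\,\tau\log \mathbb E_{y'\sim p_{\mathcal Y}}\exp(\Delta_s(x,y,y')/\tau).$$
Retrieval quality is measured by the AUC error
$$\mathcal A(s)=\mathbb P(\Delta_s>0)+\tfrac12\mathbb P(\Delta_s=0).$$

A basic question is how many negatives training requires. Li, Wei, Yang and Ying (2026) proved a generalization bound of order $1/m+1/\sqrt n$ when each anchor has its own $m$ negatives. When all anchors share the negatives, their bound is $1/\sqrt m+1/\sqrt n$.

They then trained CLIP with a shared pool and observed saturation at a *critical negative data size* between $\sqrt n$ and $n$. Their bound for this setting gives $n$. They also asked which member of a large family of contrastive losses is best. Both issues concern what any objective can extract from a shared pool.

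**The first main contribution** is the exact answer. Suppose that $m$ texts are scored against all images and $k\le m$ images are scored against all texts. Suppose also that the best of $e^D$ candidates has AUC error at most $L$. We prove that the minimax regret has the order of $\min\{1,\Psi_L\}$, where
$$\Psi_L=\sqrt{\frac{LD}{n}}+\frac Dn+\sqrt{\frac{LD}{m(k+1)}}+\frac{D^2}{m(D+k)}.\tag{1}$$
The third term says that the two pool sizes multiply: they act like $m(k+1)$ independent examples. The last term is the mass of a rectangle of images and texts that some candidate can hide from both pools. The lower bound covers every loss, and it allows pools mined adaptively from the scores.

**The second main contribution** is an objective that attains (1). The standard symmetric loss has regret of order at least $\sqrt{D/m}$, even on a well-specified class. A simple correction gives shared negatives the rate $1/m+1/\sqrt n$, but with a suboptimal dependence on $D$. We show that no uniformly accurate risk estimate reaches (1) in general. The optimal objective is instead a one-sided certificate, in which a single ReLU unit tests whether the pooled images are representative.

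### 1.1 Related Work

Saunshi et al. (2019), Lei et al. (2023) and Whiteley (2026) analyze negatives drawn afresh for each anchor. Oko et al. (2025) and Lin and Mei (2025) treat in-batch negatives, where all $n$ examples serve as negatives. Clémençon, Colin and Bellet (2016) show that $O(n)$ freely sampled comparisons suffice for pairwise learning. These results do not apply when only $m$ examples may be exposed to the others.

For shared negatives, the closest results are the $m^{-1/2}$ bounds of Li et al. (2026) and, in conditional stochastic optimization, of Hu, Chen and He (2020). Wang, Guo and Ramon (2017) study general dependence patterns with nonnegative weights. Their effective sample size is a fractional matching number, which here is at most $m+k$. Matrix completion from rows and columns (Cai et al., 2022) relies on low rank, which we do not assume.

Several ingredients are borrowed. The inner/outer terminology follows Li et al. (2026). Our simple correction is a control variate, as in multilevel Monte Carlo (Giles, 2008). Variance penalties and their duality with reweighting appear in Maurer and Pontil (2009) and Duchi and Namkoong (2019). The proof of Lemma 4.3 uses the Gaussian PAC-Bayes technique of Catoni and Giulini (2017). To our knowledge, the certificate and the rate (1) are new.

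## 2 Problem Formulation

| Symbol | Description |
|---|---|
| $n$ | Number of i.i.d. pairs $(x_i,y_i)\sim p$ |
| $m,\ k$ | Numbers of pooled texts and pooled images |
| $s_1,\dots,s_K$ | Candidate scoring functions |
| $D$ | Complexity $\log K$ |
| $L\in[0,1]$ | Upper bound on $\min_c\mathcal A(s_c)$ |

Throughout, $K\ge n\ge16$, $0\le k\le m\le n$ and $m\ge1$. A smaller class can be padded with duplicates. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Compositional risks

Our upper bounds apply to every risk of the form
$$\mathcal R(s)=\mathbb E_{x,y}\,f\big(\mathbb E_{y'}\ell(\Delta_s(x,y,y'))\big),\tag{2}$$
where $\ell$ takes values in $[0,1]$ and $f$ is nondecreasing and $\Lambda$-Lipschitz on $[0,1]$.

- The AUC error has $\ell(u)=\mathbb I[u>0]+\frac12\mathbb I[u=0]$ and $f(\rho)=\rho$.
- If $|s|\le B$, the contrastive risk has $\ell(u)=\min\{1,e^{(u-2B)/\tau}\}$ and $f(\rho)=2B+\tau\log\max\{\rho,e^{-4B/\tau}\}$. Here $\Lambda=\tau e^{4B/\tau}$.
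- The top-1 error against $N$ distractors has $\ell(u)=\mathbb I[u\ge0]$ and $f(\rho)=1-(1-\rho)^N$. Here $\Lambda=N$.

### 2.2 Learning with a shared pool

**Definition 2.1.** An *$(m,k)$-pool rule* receives all positive scores $s_c(x_i,y_i)$. It may then select:

- up to $m$ columns $j$, receiving $s_c(x_i,y_j)$ for all $c$ and $i$;
- up to $k$ rows $i$, receiving $s_c(x_i,y_j)$ for all $c$ and $j$.

Selections may be randomized and may depend on all scores received so far. The rule has no other access to the data or to the candidates. It returns a candidate $\hat s$.

Minimizing any loss built from these scores is a pool rule. This includes InfoNCE, sigmoid losses and all the optimized certainty equivalent losses of Li et al. (2026). Their shared-negative theorem corresponds to $k=0$. Their experiments correspond to $k=m$, with the same indices in both directions. Allowing different indices changes the number of pooled pairs by at most a factor of two.

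The minimax regret is
$$\mathfrak M=\inf_{\text{pool rules}}\ \sup\ \Big\{\mathbb E\,\mathcal A(\hat s)-\min_c\mathcal A(s_c)\Big\}.$$
The supremum is over all distributions and lists of $K$ candidates with $\min_c\mathcal A(s_c)\le L$.

Our upper bounds use *uniform pools*: rows $I_1,\dots,I_k$ and columns $J_1,\dots,J_m$ drawn independently and uniformly from $[n]$. The negatives are thus positives of other anchors.

## 3 Minimax Regret with Shared Negatives

### 3.1 The optimal rate and the critical size

**Theorem 3.1.** With $\Psi_L$ as in (1),
$$\mathfrak M\asymp\min\{1,\Psi_L\}.$$
Over candidates bounded in absolute value by $\tau$, the minimax excess contrastive risk is of order $\tau\min\{1,\Psi_1\}$.

The upper bounds follow from Theorem 4.6. The lower bounds are proved in Appendix B.1.

With all negatives available, the rate is $\varepsilon_n=\sqrt{LD/n}+D/n$. The critical size is the pool size needed to match it.

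**Corollary 3.2.** Let $D=o(n)$. If $k=0$, then $\mathfrak M=O(\varepsilon_n)$ if and only if $m=\Omega(n)$. If $k=m$, then $\mathfrak M=O(\varepsilon_n)$ if and only if $m=\Omega(m^*)$, where
$$m^*=\max\Big\{\sqrt n,\frac{D}{\sqrt{\varepsilon_n}}\Big\}\asymp
\begin{cases}\sqrt n,& L\ge D^3/n,\\ (nD^3/L)^{1/4},& D/n\le L\le D^3/n,\\ \sqrt{nD},& L\le D/n.\end{cases}$$

The proof is in Appendix B.2. Every exponent between $1/2$ and $1$ occurs, and the critical size grows as the model becomes larger or more accurate.

The gain can also be stated as a sample complexity. For $L=1$ and enough pairs, regret $\varepsilon$ requires a pool of order $D/\varepsilon^2$ in one direction. In both directions it requires only $\sqrt D/\varepsilon+D/\sqrt\varepsilon$.

**Remark 3.3.** The hard instances have inner-product scores. Embedding dimension $3$ suffices for all terms of (1) except the third, which uses dimension $O(k+1)$. The lower bounds also cover negatives drawn independently of the pairs, since these can be viewed as parts of extra pairs. In particular, the rate $m^{-1/2}$ of Li et al. (2026) is optimal for one-directional pools.

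### 3.2 Suboptimality of the standard loss

With uniform pools and $k=m$, the symmetric contrastive loss is
$$\widehat{\mathcal L}_{\rm sym}(s)=\frac\tau n\sum_{i=1}^n\Big[\log\frac1m\sum_{b=1}^m e^{(s(x_i,y_{J_b})-s(x_i,y_i))/\tau}+\log\frac1m\sum_{a=1}^m e^{(s(x_{I_a},y_i)-s(x_i,y_i))/\tau}\Big].$$

**Proposition 3.4.** There is an absolute constant $c>0$ with the following property. For $D\le m\le cn$, there is an instance on which one candidate minimizes $\mathcal L$ over all measurable scores, yet minimizing $\widehat{\mathcal L}_{\rm sym}$ has expected AUC regret at least $c\sqrt{D/m}$.

The proof is in Appendix B.3. A model can lower the first logarithm by giving low scores to texts that resemble the pool. The second logarithm cannot penalize this, because it is unchanged when a function of the text is added to the score.

## 4 Generalization Analysis

In this section we divide $f$ by $\Lambda$ and subtract a constant, so that $\Lambda=1$ and $f(0)=0$. Pools are uniform, and $k\ge1$ unless stated otherwise.

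Fix a candidate and let $A_{ij}=\ell(\Delta_s(x_i,y_i,y_j))$. For $v\in\mathbb R^n$, write $\mu v=\frac1n\sum_iv_i$ and $\hat\mu v=\frac1k\sum_av_{I_a}$. Functions act on vectors entrywise. Let $X_b\in[0,1]^n$ be column $J_b$ of $A$, and define
$$\rho_i=\frac1n\sum_jA_{ij},\qquad \hat\rho=\frac1m\sum_bX_b,\qquad g=\rho-\hat\rho,\qquad G=f(\rho)-f(\hat\rho).$$
The empirical risk with all negatives is $R_n=\mu f(\rho)$, and the mean of $A$ is $\bar A=\mu\rho$. The *outer error* compares $R_n$ with $\mathcal R$. The *inner error* compares a pooled objective with $R_n$.

### 4.1 A debiased loss

A pooled image is scored against every text. Hence $g$ and $G$ are observed on the pooled rows, and the second direction measures the error made by the first. This suggests
$$\widehat R_{\rm db}=\mu f(\hat\rho)+\hat\mu G.$$

**Theorem 4.1.** For every risk (2),
$$\mathbb E\max_c|\widehat R_{\rm db}(s_c)-\mathcal R(s_c)|\lesssim\sqrt{D/n}+D/\sqrt{km}.$$

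For $k=m$, shared negatives therefore achieve the rate $1/m+1/\sqrt n$, using only scores that the symmetric loss already computes. However, bounding a generalization gap cannot give Theorem 3.1.

**Proposition 4.2.** Let $D\le k=m$. For any estimates $\widehat{\mathcal A}_c$ computed from the scores on uniform pools, there is an instance with
$$\mathbb E\max_c|\widehat{\mathcal A}_c-\mathcal A(s_c)|\gtrsim(D/m)^{3/2}.$$

Both results are proved in Appendix C.4. The second bound exceeds the minimax regret when $\sqrt m\ll D\ll m$ and $n$ is large.

### 4.2 An optimal objective

Model selection needs less than uniform estimation. It suffices to underestimate no candidate and to be accurate on the best one.

The difficulty is that $g$ may be large on a few rows that the image pool misses. The next lemma shows that large values of $g$ are essentially a linear function of the observed columns.

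**Lemma 4.3.** Fix $A\in[0,1]^{n\times n}$, a strictly positive probability vector $\pi$ on $[n]$, and $t\ge1$. For $w\in\mathbb R^m$, let $F_w=\frac1m\sum_bw_bX_b$. With probability at least $1-5e^{-t}$, there is a decomposition $g=F_w+r+r'$ with
$$\|w\|_2^2\le12t,\qquad \|r\|_\infty\le\frac{12t}m,\qquad \pi(r'^2)\le\frac{12}m\,\pi(\rho+\hat\rho).$$

The proof is in Appendix C.1. The vector $w$ is unknown, but each $F_w$ can be evaluated on every row, so we can test all of them. For $t\ge1$ and $\beta\in(0,1]$, put
$$\gamma=\frac{24t+6/\beta}m,\qquad W=\max_{\|w\|_2^2\le12t}(\mu-\hat\mu)(F_w-2\gamma)_+ .$$
Our objective is
$$U=\widehat R_{\rm db}+\frac{\hat\mu g^2}{2\gamma}+W+\beta(\mu\hat\rho+\hat\mu\rho+\hat\mu\hat\rho).\tag{3}$$
Every term is computable from the pooled scores.

**Estimation of the inner error.** Let
$$\Gamma=\frac{t}{\beta km}+\frac{t^2}{m(t+k)}.$$

**Lemma 4.4.** For every fixed $A\in[0,1]^{n\times n}$:

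1. With probability at least $1-6e^{-t}$, $\;R_n\le U+\beta\bar A+288\,\Gamma$.
2. $\mathbb E U\le R_n+4\beta\bar A+24\,\Gamma$.

The proof is in Appendix C.2. Part 1 will be applied to all candidates, and part 2 only to the best one.

**Estimation of the outer error.**

**Lemma 4.5.** We have $\mathbb E\max_c|R_n(s_c)-\mathcal R(s_c)|\lesssim\sqrt{D/n}$. For the AUC error and a fixed $s$, with probability at least $1-e^{-t}$,
$$(1-\beta)\mathcal A(s)\le\bar A+\frac{4t}{\beta n}.$$

**Combining the inner and outer errors.**

**Theorem 4.6.** Let $\hat s$ minimize (3) with
$$t=2D,\qquad \beta=\min\Big\{\frac14,\sqrt{\frac{D}{Ln_0}}\Big\},\qquad n_0=\min\{n,km\}.$$
If $k=0$, let $\hat s$ minimize $\mu f(\hat\rho)$ instead.

1. For every risk (2), taking $L=1$ gives $\mathbb E\mathcal R(\hat s)-\min_c\mathcal R(s_c)\lesssim\Psi_1$.
2. For the AUC error, if $\min_c\mathcal A(s_c)\le L$, then $\mathbb E\mathcal A(\hat s)-\min_c\mathcal A(s_c)\lesssim\Psi_L$.

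Lemma 4.5 and Theorem 4.6 are proved in Appendix C.3.

**Application to neural networks.** Consider the ReLU encoders of Li et al. (2026), with $P$ weights, depth $H$ and score bound $B$. Their Appendix A gives a $1/n$-net for $\Delta_s$ in the supremum norm, with log-cardinality at most $D=P\log(1+8nHB)$. The risk $\mathcal L$ is 1-Lipschitz in that norm. Minimizing (3) over the net with $k=m$ therefore gives excess contrastive risk, relative to the whole network class, of order at most
$$\tau e^{4B/\tau}\Big(\sqrt{\frac Dn}+\frac{\sqrt D}m+\frac{D^2}{m^2}\Big)+\frac1n .$$

**Remark 4.7.** Computing $W$ is a nonconcave problem, and we make no efficiency claim for it. Since $|F_w|\le\sqrt{12t/m}$, the term $W$ vanishes when $\beta\le(tm)^{-1/2}$. For $t\le k=m$, the choice $\beta=\min\{\sqrt t/m,(tm)^{-1/2}\}$ thus gives a closed-form objective. By Lemma 4.4, its inner error is $O(\sqrt t/m+(t/m)^{3/2})$.

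## 5 Conclusion

We determined the minimax trade-off between anchors, shared negatives, model complexity and model accuracy. A one-directional pool must be proportional to the dataset. A two-directional pool can be polynomially smaller, provided that one direction is used to correct and certify the other. Uniformly sampled pools are already optimal.

These are worst-case results for rules that access the model through its scores. They do not predict the saturation point of the standard loss on a particular dataset. It remains open whether an efficiently computable objective attains the term $(D/m)^2$.

## A Probabilistic Tools

We use Hoeffding's and McDiarmid's inequalities, symmetrization and contraction, together with the following facts (Boucheron et al., 2013; Tsybakov, 2009).

- **Donsker–Varadhan.** $\mathbb E_QM\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^M$.
- **Fano.** If $\theta$ is uniform on $[K]$ and $\mathrm{KL}(P_\theta\|P_0)\le\kappa$ for all $\theta$, any guess of $\theta$ is correct with probability at most $(\kappa+\log2)/\log K$.
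- **Bretagnolle–Huber.** A test between equally likely laws $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$.

Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{4}$$
In particular, $\mathbb E|Z|\ge\frac12(\mathbb EZ^2)^{1/2}$ for a weighted sum of independent uniform signs.

**Lemma A.1.** If $V,V_1,\dots,V_N$ are i.i.d. and bounded, then
$$\mathbb E\exp\Big(N\,\mathbb E\min\{V,\tfrac12\}-\sum_j(V_j+V_j^2)\Big)\le1.$$

*Proof.* The function $\log(1-u)+u+u^2$ vanishes at $0$ and has derivative $u(1-2u)/(1-u)$. It is therefore nonnegative for $u\le1/2$. For $u\ge1/2$ we have $e^{-u-u^2}<1/2$. Hence $e^{-u-u^2}\le1-\min\{u,1/2\}$ for all $u$. Take expectations, then use $1-x\le e^{-x}$ and independence. ∎

## B Proofs in Section 3

### B.1 Proof of the lower bounds in Theorem 3.1

**Reduction to binary kernels.** Let $z$ be random, and let $h_c(z,z')\in\{0,1\}$ satisfy $h_c(z,z)=0$.

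For the AUC error, take $x=y=(z,\vartheta)$ with an independent uniform angle $\vartheta$, and set
$$s_c((z,\vartheta),(z',\vartheta'))=\cos(\vartheta-\vartheta')+3h_c(z,z').$$
Every positive score is $1$. Almost surely, a negative score is above $1$ if $h_c=1$ and below $1$ otherwise. For the contrastive risk, take $x=y=z$ and $s_c=\tau h_c$, and divide the risk by $\tau$.

In both cases the risk is
$$\mathbb E_z\varphi\big(\mathbb E_{z'}h_c(z,z')\big),$$
with $\varphi(\rho)=\rho$ or $\varphi(\rho)=\log(1+(e-1)\rho)$. Both functions satisfy $\varphi(0)=0$, $\frac12\le\varphi'\le2$ and $|\varphi''|\le3$. The angles are independent noise, so the rule learns only the values of the $h_c$ on its rows and columns. For the contrastive risk we set $L=1$.

In Steps 1 and 2, $z\in\{0,1,2\}^K$ has independent coordinates, and
$$h_c(z,z')=\mathbb I[z^c=1]\,\mathbb I[z'^c=2].\tag{5}$$
A coordinate has *type* $(a,b)$ if it equals $1$ and $2$ with probabilities $a$ and $b$. The corresponding candidate has risk $a\varphi(b)$.

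**Step 1: the terms in $n$.** Let $\epsilon=\frac1{12}\min\{1,\max\{\sqrt{LD/n},D/n\}\}$ and $a=L/4+\epsilon$. Under $P_0$, all coordinates have type $(a,1/4)$. Under $P_\theta$, coordinate $\theta$ has type $(L/4,1/4)$ instead.

Bounding KL divergence by $\chi^2$ divergence, the full sample satisfies
$$\mathrm{KL}(P_\theta\|P_0)\le\frac{2n\epsilon^2}a\le2\min\Big\{\frac{4n\epsilon^2}L,\,n\epsilon\Big\}\le\frac D6.$$
By Fano's inequality, any rule misses a uniform $\theta$ with probability at least $1/2$. It then pays at least $\epsilon/8$. This gives the first two terms of (1), truncated at $1$.

**Step 2: the last term.** Put
$$a=\frac{D}{8(D+k)},\qquad b=\frac D{8(D+m)}.$$
Under $P_0$, all coordinates have type $(a,b)$. Obtain $P_\theta$ by overwriting coordinate $\theta$ with $0$. Candidate $\theta$ then has risk $0$, and every other candidate has risk at least $ab/2$.

Run the rule on the original and overwritten samples with the same randomness. The pools in the overwritten run are independent of the erased values. Suppose that no selected row has erased value $1$ and no selected column has erased value $2$. Then the two runs coincide, by induction on the selections.

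Since $1-u\ge e^{-2u}$ on $[0,1/2]$, this event has conditional probability at least $e^{-2(ak+bm)}\ge K^{-1/2}$. The bound also holds if an index is selected in both roles. Thus
$$\frac1K\sum_\theta P_\theta(\hat s=s_\theta)\le\frac{\sqrt K}K\sum_\theta P_0(\hat s=s_\theta)\le\frac14.$$
The regret is at least $3ab/8\gtrsim\min\{1,D^2/(m(D+k))\}$.

**Step 3: the third term.** If $Lm(k+1)<D$, this term is at most $D/(m(k+1))$ and is covered by Step 2. So assume $Lm(k+1)\ge D$. For a large absolute integer $C$, let
$$d=C(k+1),\qquad d'=d\lceil Cm/(k+1)\rceil,\qquad N=dd'.$$
Then $C^3m(k+1)\le N\le2C^3m(k+1)$.

Let $z$ be uniform on $[d']$. The *cell* of $(z,z')$ is $(z\bmod d,z')$. For independent $z,z'$, it is uniform on a $d\times d'$ grid. At least $N/2$ cells contain no pair $(z,z)$. List these row by row, and form $q=\lfloor\log_2K\rfloor$ consecutive blocks of $u=\lfloor N/(2q)\rfloor$ cells. We have $D\le q\le2D$, $u\ge N/(4q)$ and $uL\ge1$.

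Give each cell in a block an independent label $\omega\in\{-1,0,1\}$, with probabilities $L/2,\,1-L,\,L/2$. Candidates are indexed by $\sigma\in\{\pm1\}^q$. On a cell of block $j$, let $h_\sigma=(|\omega|-\sigma_j\omega)/2$. Elsewhere let $h_\sigma=0$.

*AUC error.* Let $S$ be the sum of $|\omega|$ over all blocks, and let $Z_j$ be the sum of $\omega$ over block $j$. Then
$$\mathcal A(s_\sigma)=\frac{S-\sum_j\sigma_jZ_j}{2N},$$
so the regret is $\frac1{2N}\sum_j(|Z_j|-\hat\sigma_jZ_j)$. Since $\mathbb EZ_j^2=uL$ and $\mathbb EZ_j^4\le4(uL)^2$, inequality (4) gives
$$\sum_j\mathbb E|Z_j|\ge\tfrac14\sqrt{LNq}.\tag{6}$$

Give the rule all the $z_i$, and answer each selection with the whole corresponding row or column of labels. At most $kd'+md\le2N/C$ cells are revealed. Given the transcript, the other labels remain independent and centered.

The revealed part of $Z_j$ is a martingale sum. Its second moment is $L$ times the expected number of revealed cells in block $j$. By Cauchy–Schwarz,
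$$\mathbb E\sum_j\hat\sigma_jZ_j\le\sqrt{2LNq/C}.\tag{7}$$
For $C\ge128$, the average regret is therefore at least $\frac1{16}\sqrt{Lq/N}$.

It remains to discard labelings whose best error exceeds $L$. These have $S>2LN$. Both $\mathbb ES$ and $\operatorname{Var}S$ are at most $LN/2$, so on this event $S\le(S-\mathbb ES)^2/(LN)$. The regret is at most $S/N$, and hence these labelings contribute at most $1/(2N)$. Since $LN\ge C^3$, some admissible labeling has regret at least $\frac1{32}\sqrt{Lq/N}$, as required.

*Contrastive risk.* Now $L=1$. The mean of $h_\sigma$ on grid row $l$ is $\rho_l^0-\delta_l(\sigma)$. Here $\rho_l^0$ is deterministic, and $2d'\delta_l(\sigma)$ is the sum of $\sigma_j\omega$ over that row.

If $n_l$ blocks meet row $l$, Cauchy–Schwarz gives $\mathbb E\max_\sigma\delta_l^2\le n_l/(4d')$. Also $\sum_ln_l\le d+q$. Linearizing $\varphi$ at the points $\rho_l^0$ therefore changes the expected regret by at most
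$$(d+q)/N\le\big(\sqrt{2/C}+\sqrt{2/C^3}\big)\sqrt{q/N}.$$
The linearized problem is the previous one, with labels weighted by $\varphi'(\rho_l^0)\in[\frac12,2]$. This at worst halves (6) and doubles (7). For large $C$, the regret is again at least a constant times $\sqrt{q/N}$.

The maximum of the three lower bounds has the order of $\min\{1,\Psi_L\}$. ∎

### B.2 Proof of Corollary 3.2

Note that $\varepsilon_n=o(1)$. For $k=0$, the last two terms of (1) sum to a value between $\sqrt{n/m}\,\varepsilon_n$ and $(n/m)\varepsilon_n$. This gives the first claim.

For $k=m$, the last term is $O(\varepsilon_n)$ exactly when $m=\Omega(D/\sqrt{\varepsilon_n})$. If $L\ge D/n$, the third term is $O(\varepsilon_n)$ exactly when $m=\Omega(\sqrt n)$. If $L<D/n$, the first condition reads $m=\Omega(\sqrt{nD})$, which already controls the third term. ∎

### B.3 Proof of Proposition 3.4

Let $d=\lfloor D\rfloor$, so that $2^d+1\le K$. Take $x\in\{\pm1\}$ and $y=(v,l,\zeta)\in\{\pm1\}\times[d]\times\{\pm1\}$. Let $p(x,v)\propto e^{\epsilon xv}$, with $\epsilon$ chosen below, and let $(l,\zeta)$ be uniform and independent of $(x,v)$.

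The candidates are $s^\circ=\tau\epsilon xv$ and $s_\sigma=\tau\epsilon\sigma_l\zeta$ for $\sigma\in\{\pm1\}^d$. Up to an additive constant, $s^\circ/\tau$ is the log density ratio. Hence $s^\circ$ minimizes $\mathcal L$ (Li et al., 2026, Lemma 3.2). Directly,
$$\mathcal A(s^\circ)=\tfrac12-\tfrac14\tanh\epsilon,\qquad \mathcal A(s_\sigma)=\tfrac12.$$

Let $\alpha_i=\#\{b:J_b=i\}/m-1/n$ and
$$T=\sum_{l=1}^d\Big|\sum_{i:l_i=l}\alpha_i\zeta_i\Big|.$$
For $s_\sigma$, the second logarithm in $\widehat{\mathcal L}_{\rm sym}$ vanishes. Hoeffding's lemma applied to the first gives
$$\min_\sigma\widehat{\mathcal L}_{\rm sym}(s_\sigma)/\tau\le-\epsilon T+\epsilon^2/2.$$
Jensen's inequality gives $\widehat{\mathcal L}_{\rm sym}(s^\circ)/\tau\ge-\epsilon V$, where $V=2|\mu(xv)|+|\mu x|+|\mu v|$ and $\mu$ is the sample average. Thus $s^\circ$ is rejected whenever $T>V+\epsilon/2$. Also $\mathbb EV\le2\epsilon+4/\sqrt n$.

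We have $\mathbb ET^2\le d\,\mathbb E\sum_i\alpha_i^2\le d/m$. For a lower bound on $\mathbb ET$, assume $m\le n/2$. Every pooled index has $\alpha_i\ge1/(2m)$. The expected number of repeated draws is at most $m/4$, so with probability at least $1/2$ there are at least $m/2$ distinct pooled indices.

Given such a pool, the number $M_l$ of these indices with label $l$ is binomial with mean $\lambda\ge m/(2d)\ge1/2$. By (4), $\mathbb E\sqrt{M_l}\ge\sqrt{\lambda/3}$. Applying (4) to the signs $\zeta_i$ now gives $\mathbb ET\ge c_0\sqrt{d/m}$ for an absolute $c_0\in(0,1]$.

Take $\epsilon=c_0\sqrt{d/m}/10$ and $m\le c_0^2n/256$. Then
$$\frac{c_0}2\sqrt{d/m}\le\mathbb E(T-V-\epsilon/2)\le\sqrt{\mathbb ET^2\;\mathbb P(T>V+\epsilon/2)}.$$
So $s^\circ$ is rejected with probability at least $c_0^2/4$, at a cost of $\frac14\tanh\epsilon\gtrsim\sqrt{D/m}$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 4.3

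We may assume $A\ne0$. Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle=\pi(uv)$ and its norm $\|\cdot\|$. Let $\mathcal V=\{v:\pi|v|\le1/4\}$. Let $X$ be an independent copy of $X_1$, so that $\mathbb EX=\rho$.

**Step 1: a uniform inequality.** Define
$$M(v)=m\,\mathbb E_X\min\{\langle v,X\rangle,\tfrac12\}-\sum_b\big(\langle v,X_b\rangle+\langle v,X_b\rangle^2\big).$$
Fix $\sigma>0$. Let $\xi$ be a centered Gaussian vector with covariance $\sigma^2\mathrm{Id}$ for this inner product. Lemma A.1 and Markov's inequality show that $\mathbb E_\xi e^{M(\xi)}\le e^{2t}$, except with probability $e^{-2t}$. On this event, Donsker–Varadhan gives, for all $v$,
$$\mathbb E_\xi M(v+\xi)\le2t+\frac{\|v\|^2}{2\sigma^2}.$$

For $v\in\mathcal V$ we have $|\langle v,X\rangle|\le1/4$. Whenever $a\le1/4$,
$$\min\{a+b,\tfrac12\}\ge a+b-(b-\tfrac14)_+\ge a+b-b^2.$$
Moreover, $\mathbb E_\xi\langle\xi,X\rangle^2=\sigma^2\|X\|^2\le\sigma^2\pi X$, and likewise for each $X_b$. It follows that, for all $v\in\mathcal V$,
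$$\Phi(v):=m\langle v,g\rangle-\sum_b\langle v,X_b\rangle^2-\frac{\|v\|^2}{2\sigma^2}\le2t+m\sigma^2\pi(\rho+\hat\rho).\tag{8}$$

**Step 2: choosing the variance.** For $j\ge1$, let $\Sigma_j=2^j\pi\rho$ and $\sigma_j^2=t/(m\Sigma_j)$. Let $j^*$ be the least $j$ with $\pi(\rho+\hat\rho)\le\Sigma_j$. Then $\Sigma_{j^*}\le2\pi(\rho+\hat\rho)$.

Markov's inequality gives $\mathbb P(j^*=j)\le2^{2-j}$. The probability that (8) fails for $\sigma_{j^*}$ is therefore at most
$$\sum_{j\ge1}\min\{e^{-2t},2^{2-j}\}\le e^{-t}\sum_{j\ge1}2^{1-j/2}\le5e^{-t}.$$
Outside this event, $\Phi\le3t$ on $\mathcal V$ with $\sigma=\sigma_{j^*}$.

**Step 3: the decomposition.** Let $v$ maximize $\Phi$ over the compact convex set $\mathcal V$. The gradient at $v$ is
$$\nabla=mg-2\sum_b\langle v,X_b\rangle X_b-v/\sigma^2.$$
First-order optimality gives $\langle v,\nabla\rangle=\max_{v'\in\mathcal V}\langle v',\nabla\rangle=\frac14\|\nabla\|_\infty$. Hence
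$$\Phi(v)=\frac14\|\nabla\|_\infty+\sum_b\langle v,X_b\rangle^2+\frac{\|v\|^2}{2\sigma^2}\le3t.$$
Set $w_b=2\langle v,X_b\rangle$, $r=\nabla/m$ and $r'=v/(m\sigma^2)$. Then $g=F_w+r+r'$. Each of the three nonnegative terms above is at most $3t$. This gives $\|r\|_\infty\le12t/m$, $\|w\|_2^2\le12t$ and
$$\|r'\|^2\le6\Sigma_{j^*}/m\le12\,\pi(\rho+\hat\rho)/m.\qquad∎$$

### C.2 Proof of Lemma 4.4

**Part 1.** Since $f$ is nondecreasing and 1-Lipschitz, $|G|\le|g|$ and $G\le g_+$. Therefore
$$R_n\le\mu f(\hat\rho)+\mu\min\{G,3\gamma\}+\mu(g-3\gamma)_+.\tag{9}$$

Condition on the pooled columns, and apply Lemma A.1 to $V_a=G_{I_a}/(6\gamma)$. With probability at least $1-e^{-t}$,
$$\mu\min\{G,3\gamma\}\le\hat\mu G+\frac{\hat\mu G^2}{6\gamma}+6\gamma\min\{1,t/k\}.\tag{10}$$
Markov's inequality gives this bound with $t/k$ in the last term. The bound with $1$ holds deterministically, because $G+G^2/(6\gamma)\ge-3\gamma/2$.

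Next condition on the pooled rows, and apply Lemma 4.3 with $\pi=(\mu+\hat\mu)/2$. Put $E=(|r+r'|-\gamma)_+$. We use the inequality $(u-a)_+\le u^2/(4a)$, valid for $a>0$. Since $\|r\|_\infty\le\gamma/2$, we have $E\le r'^2/(2\gamma)$. Since $m\gamma\ge6/\beta$,
$$(\mu+\hat\mu)E\le\frac{12\,\pi(\rho+\hat\rho)}{m\gamma}\le\beta(\bar A+\mu\hat\rho+\hat\mu\rho+\hat\mu\hat\rho).\tag{11}$$

The definition of $W$ now transfers the tail of $g$ to the pooled rows:
$$\begin{aligned}\mu(g-3\gamma)_+&\le\mu(F_w-2\gamma)_++\mu E\\&\le W+\hat\mu(F_w-2\gamma)_++\mu E\\&\le W+\hat\mu(g-\gamma)_++(\mu+\hat\mu)E\\&\le W+\frac{\hat\mu g^2}{4\gamma}+(\mu+\hat\mu)E.\end{aligned}\tag{12}$$

By a union bound, (10)–(12) hold together with probability at least $1-6e^{-t}$. Substituting them into (9) gives
$$R_n\le U+\beta\bar A+6\gamma\min\{1,t/k\}.$$
The last term is at most $288\,\Gamma$, because $\min\{1,t/k\}\le2t/(t+k)$.

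**Part 2.** Independence of the pools gives $\mathbb E\widehat R_{\rm db}=R_n$. The last term of (3) has mean $3\beta\bar A$. Since $\mathbb Eg_i^2\le\rho_i/m$, the variance term has mean at most $\beta\bar A/12$.

Let $\epsilon_a$ be independent uniform signs. Symmetrization and contraction, conditional on the columns, give
$$\mathbb EW\le\frac{2\sqrt{12t}}{km}\,\mathbb E\Big\|\Big(\sum_a\epsilon_aA_{I_aJ_b}\Big)_{b\le m}\Big\|_2\le\sqrt{\frac{48t\bar A}{km}}\le\frac{\beta\bar A}2+\frac{24t}{\beta km}.$$
Adding these bounds proves the claim. ∎

### C.3 Proofs of Lemma 4.5 and Theorem 4.6

*Proof of Lemma 4.5.* Replacing one pair changes its own summand of $R_n$ by at most $1/n$. It changes every other $\rho_i$ by at most $1/n$. So $R_n$ has bounded differences $2/n$. Conditioning on one anchor gives $|\mathbb ER_n-\mathcal R|\le1/n+1/\sqrt n$. McDiarmid's inequality and a union bound give the first claim.

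For the AUC error, let $T$ be the mean of the off-diagonal entries of $A$, and let $n'=\lfloor n/2\rfloor$. As in Hoeffding (1963), $T$ is an average over permutations of means of $n'$ independent $[0,1]$ variables, each with mean $\mathcal A(s)$. By convexity,
$$\mathbb Ee^{-\beta n'T}\le\big(1-(1-e^{-\beta})\mathcal A(s)\big)^{n'}\le e^{-\beta(1-\beta)n'\mathcal A(s)}.\tag{13}$$
Apply Markov's inequality, and use $T\le\bar A+1/n$ and $n'\ge n/3$. ∎

*Proof of Theorem 4.6.* Let $s^\circ$ be a best candidate, and first suppose that $k\ge1$. Since $t=2D$, Lemma 4.4(1) holds for all candidates except with probability $6/K\le6/n$. We always have $U\ge-1$ and $R_n,\mathcal R\in[0,1]$.

For a general risk, $U(\hat s)\le U(s^\circ)$ and Lemma 4.4 give
$$\mathbb ER_n(\hat s)\le\mathbb ER_n(s^\circ)+5\beta+312\,\Gamma+12/n.$$
Lemma 4.5 replaces $R_n$ by $\mathcal R$ at a cost of $O(\sqrt{D/n})$.

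For the AUC error, $R_n=\bar A$. Except with probability $7/n$, the two lemmas give
$$(1-\beta)^2\mathcal A(\hat s)\le U(s^\circ)+288\,\Gamma+\frac{4t}{\beta n}.$$
Also $\mathbb EU(s^\circ)\le(1+4\beta)(\mathcal A(s^\circ)+1/n)+24\,\Gamma$.

In both cases, the regret is at most a constant times
$$\beta L+\frac{D}{\beta n_0}+\frac{D^2}{m(D+k)}\lesssim\sqrt{\frac{LD}{n_0}}+\frac D{n_0}+\frac{D^2}{m(D+k)}\lesssim\Psi_L.$$
The last step uses $D/(km)\le2D^2/(m(D+k))$.

Now let $k=0$. Given the data, $\mu f(\hat\rho)$ has bounded differences $1/m$ and bias at most $1/\sqrt m$. This gives part 1. For the AUC error, $\mu\hat\rho$ is a mean of $m$ independent $[0,1]$ variables with mean $\bar A$. The calculation (13) shows that Lemma 4.4 holds with $U=\mu\hat\rho$ and $\Gamma=t/(\beta m)$. The preceding argument with $n_0=m$ gives part 2. ∎

### C.4 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Given the data, the inner error is $Z=(\hat\mu-\mu)G$. Let $\lambda=\sqrt{km/2}$. Symmetrizing the pooled rows, conditional on the columns, and then applying Jensen's inequality gives
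$$\mathbb Ee^{\pm\lambda Z}\le\mathbb E\exp\Big(\frac{2\lambda^2}k\hat\mu G^2\Big)\le\max_i\mathbb Ee^{mg_i^2}\le3.$$
The last step integrates Hoeffding's bound $\mathbb P(|g_i|>u)\le2e^{-2mu^2}$. Hence $\mathbb E\max_c|Z(s_c)|\le\log(6K)/\lambda$. Adding the outer error from Lemma 4.5 completes the proof. ∎

*Proof of Proposition 4.2.* Use the kernels (5), with $a=D/(8(D+m))$ and $\epsilon=\frac14\sqrt{D/m}$. Coordinate $c$ has type $(a,b_c)$, where the $b_c$ are independent and uniform on $\{1/4,\,1/4+\epsilon\}$. Condition on the pools and angles.

Give the estimator all indicators $\mathbb I[z_i^c=1]$, whose law does not depend on $b_c$. With probability at least $e^{-2am}\ge e^{-D/4}$, no pooled row has $z_i^c=1$. In that case the only further information about $b_c$ comes from the pooled columns. Their two possible conditional laws have KL divergence at most $7m\epsilon^2\le D/2$.

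By Bretagnolle–Huber, the best guess of $b_c$ is wrong with probability at least $1/(4K)$. The $K$ testing problems are independent, so all guesses are right with probability at most $e^{-1/4}$. Estimating every risk $ab_c$ with error below $a\epsilon/2$ would make all guesses right. Since $a\epsilon\asymp(D/m)^{3/2}$, the claim follows. ∎
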